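# Tensor Graphical Model: Recovery of the Oracle Sample and Exact Minimax Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sparse precision matrix of one mode of a tensor normal distribution whose other Kronecker factors are unknown. Lyu, Sun, Wang, Liu, Yang and Cheng showed that, under eigenvalue and initialization conditions, alternating minimization attains the rate of an oracle who knows the other factors. When the squared mode dimensions are small compared with the number of observed entries, we remove both conditions and strengthen the conclusion in two ways. (i) A randomized algorithm reproduces the oracle's *data*. Up to a common scale, its output is close in total variation to an i.i.d. Gaussian sample of almost the oracle's size. The number of observations lost cannot be reduced in order. (ii) Thresholding the precision matrix of this sample attains the exact minimax constant in Frobenius norm over a wide range of unknown sparsity levels. Both results apply to a single tensor with at least three modes of comparable size.

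## 1 Introduction

Brain images, gene expression panels and user activity logs are naturally stored as multiway arrays. The tensor graphical model gives such an array one conditional independence graph per mode, by assuming a Gaussian law with Kronecker product covariance.

Suppose we observe $n$ tensors of format $m_1\times\cdots\times m_K$, and put $m=\prod_jm_j$. Let the $k$-th precision matrix $\Omega_k^*=\Sigma_k^{*-1}$ have $s_k$ nonzero off-diagonal entries. An oracle who knows the other factors can whiten their modes and obtain $nm/m_k$ independent vectors from $\mathrm N(0,\Sigma_k^*)$. The main theorem of Lyu et al. [1] states that their Tlasso algorithm matches the graphical lasso rate for this sample:
$$\|\widehat\Omega_k-\Omega_k^*\|_F^2=O_P\Big(\frac{m_k(m_k+s_k)\log m_k}{nm}\Big).\tag{1.1}$$
It assumes that all eigenvalues are bounded above and below, and that the initial values lie within a constant Frobenius distance of the truth.

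We show that the oracle's sample can itself be recovered in distribution. Our only assumption is $\max_jm_j^2=o(nm)$, which holds whenever (1.1) tends to zero for every mode. For arbitrary positive definite factors, we construct $(1-o(1))nm/m_k$ vectors whose joint law, up to scale, is within $o(1)$ in total variation of an i.i.d. sample from $\mathrm N(0,\Sigma_k^*)$. Guarantees for scale-invariant procedures on vector data therefore transfer to tensor data, with their constants.

As an application, we replace the right side of (1.1), in a standardized Frobenius loss, by
$$(2+o_P(1))\,\frac{m_k\{m_k+s_k\log(m_k^2/s_k)\}}{nm}$$
whenever $m_k\to\infty$ and $s_k\le m_k^{2-a}$ for some fixed $a>0$. The estimator uses neither $s_k$ nor $a$, and the oracle cannot improve the constant 2.

### 1.1 Related Work and Contribution

Penalized estimators for matrix and tensor graphical models are studied in [1–5]. Gradient-based and non-iterative alternatives appear in [6, 7]. These analyses assume well-conditioned factors and give rates up to unspecified constants.

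The closest work without eigenvalue conditions concerns the unpenalized maximum likelihood estimator (MLE). Franks et al. [8] bound its error and analyze its computation when $nm\gtrsim\max_jm_j^3$, with stronger results for $K=2$. He and Cheng [9] lower the statistical threshold to $\max_jm_j^2$. These bounds do not use sparsity, and for $K\ge3$ they give the oracle rate only for the largest modes. We use their techniques to locate and compute the MLE. To our knowledge, the total variation reduction, its lower bound and the exact constant for tensor data are new.

Three further tools are borrowed. We expand an orbital integral by the Schwinger–Dyson method of [10–12]. We solve a free deconvolution problem by the superconvergence argument of Bercovici and Voiculescu [13]. Our thresholding rule is a variant of that of Abramovich et al. [14].

**Notation:** For a $d\times d$ matrix, $\tau(A)=\operatorname{tr}(A)/d$, $\|A\|_\tau=\|A\|_F/\sqrt d$, and $\|A\|_2$ is the spectral norm. A random symmetric matrix is *invariant* if orthogonal conjugation preserves its law. We write $W_d(\nu,\Sigma)$ for the Wishart law. The order $K\ge2$ is fixed, all $m_j\ge2$, and constants $c,C$ depend at most on $K$. Limits are taken along arbitrary sequences of dimensions and parameters.

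**Organization:** §2 gives the model and algorithm, §3 the theory, and §4 its limitations. All proofs are in the supplement.

## 2 Tensor Graphical Model

### 2.1 Preliminary

We stack $n$ tensors into a vector $x\in\mathbb R^M$, where $M=nm$. Its mode-$j$ unfolding $x_{(j)}$ is $m_j\times(M/m_j)$, and $A^{(j)}$ denotes multiplication by $A$ along mode $j$. For $\|x\|=1$, define the traceless matrix $\mu_j(x)=m_jx_{(j)}x_{(j)}^\top-I$.

For a compactly supported probability measure $\alpha$ on $(0,\infty)$, let $\psi_\alpha(x)=\int t(x-t)^{-1}d\alpha(t)$. Define $T_\alpha$ near zero by
$$w=\psi_\alpha(x)\iff x=(1+1/w)\,T_\alpha(w).$$
This is the reciprocal of Voiculescu's $S$-transform. It determines $\alpha$, and free multiplicative convolution satisfies $T_{\alpha\boxtimes\alpha'}=T_\alpha T_{\alpha'}$ [15]. In this notation a matrix stands for its empirical spectral measure.

### 2.2 Statistical Model

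The data are $x=\prod_j(\Sigma_j^{*1/2})^{(j)}Z$, where $Z\sim\mathrm N(0,I_M)$ and the $\Sigma_j^*$ are arbitrary positive definite matrices. Fix a mode $k$ and write
$$p=m_k,\qquad N=M/p,\qquad \bar m=\max(m_1,\dots,m_K,\log M),\qquad \epsilon=\bar m/\sqrt M .$$
Note that $p/N\le\epsilon^2$. Each factor is identified only up to scale, so we use the loss
$$\mathcal L(\widehat\Omega,\Omega)=\inf_{c>0}\sum_{a,b}\frac{(c\widehat\Omega_{ab}-\Omega_{ab})^2}{\Omega_{aa}\Omega_{bb}}.$$

### 2.3 Estimation

With the overall scale profiled out, the MLE minimizes
$$f_x(\Omega_1,\dots,\Omega_K)=\log\Big(x^\top\prod_j\Omega_j^{(j)}x\Big)-\sum_j\tau(\log\Omega_j).$$
Call $x$ *regular* if a minimizer exists and is unique up to rescaling each factor. Denote its inverse factors by $\widehat\Sigma_j(x)$. Multiplying mode $j$ by an invertible $G$ preserves regularity and changes $\widehat\Sigma_j$ to $G\widehat\Sigma_jG^\top$. For the noise array $Z$, put
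$$S=Z_{(k)}Z_{(k)}^\top/N,\qquad V(Z)\propto S^{-1/2}\widehat\Sigma_k(Z)S^{-1/2},\qquad\tau(V)=1,$$
with $V=I$ if $Z$ is not regular.

The matrix $V$ is the extra noise caused by the unknown factors. We add further noise so that the total imitates the effect of discarding $r$ oracle observations. For a large constant $C_0=C_0(K)$, set
$$r=\lceil C_0\bar m^2/p\rceil,\qquad N'=N-r,\qquad T_*(w)=\frac{1+pw/N'}{1+pw/N}.$$

**Algorithm 1** (Recovery of the oracle sample)

1. Start from any positive definite $\Omega_1,\dots,\Omega_K$. Repeat the following update. Evaluate each $\mu_j$ at the normalization of $\prod_l(\Omega_l^{1/2})^{(l)}x$, choose $j$ maximizing $\|\mu_j\|_\tau$, and replace $\Omega_j$ by $\Omega_j^{1/2}(I+\mu_j)^{-1}\Omega_j^{1/2}$. Let $\widehat\Sigma_k$ be the limit of $\Omega_k^{-1}$, up to scale.
2. If $p\le\epsilon^{-1/2}$, set $\Lambda=I$, reset $N'=N$, and go to Step 4.
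3. Simulate $Z^\circ\sim\mathrm N(0,I_M)$ and compute $V^\circ=V(Z^\circ)$. Find the measure $\nu$ with $T_\nu=T_*/T_{V^\circ}$. Let $\Lambda$ be diagonal, with entries the quantiles of $\nu$ at levels $(i-\frac12)/p$.
4. Independently draw a Haar orthogonal $O$ and a uniform $p\times N'$ matrix $U$ with orthonormal rows. Output $\check Y=\widehat\Sigma_k^{1/2}O\Lambda^{1/2}U$.

Step 1 is the classical flip-flop iteration. Lemma S.4 obtains $\nu$ from a scalar equation. If a step is undefined, output any matrix of full rank.

To estimate $\Omega_k^*$, let $N_0=N'-p-1$ and
$$\widetilde\Omega=N_0(\check Y\check Y^\top)^{-1},\qquad t_{ab}=\frac{\sqrt{N_0}\,\widetilde\Omega_{ab}}{(\widetilde\Omega_{aa}\widetilde\Omega_{bb})^{1/2}},\qquad h_i^2=2\log\frac{p^2\log^3(ep)}{i}.$$
Sort the $|t_{ab}|$, $a<b$, in decreasing order. Let $\hat\imath$ be the largest $i$ with $|t|_{(i)}\ge h_i$, or zero if there is none. The estimator $\widehat\Omega_k$ keeps the diagonal of $\widetilde\Omega$ and the $\hat\imath$ leading pairs, and sets the other entries to zero.

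## 3 Theory of Statistical Optimization

### 3.1 Recovery of the Oracle Sample

**Condition 3.1 (Dimension).** $\epsilon\le c_0$ for a sufficiently small constant $c_0=c_0(K)$.

We first record that Step 1 needs no special initialization. This follows by combining the methods of [8, 9]. Let $\kappa$ be the product of the condition numbers of $\Sigma_j^{*1/2}\Omega_j\Sigma_j^{*1/2}$ at the initial values.

**Proposition 3.2.** Under Condition 3.1, with probability at least $1-C/M$, the data are regular and Step 1 converges to the MLE from every initial value. For $\delta\in(0,1)$, after $C\{\bar m(1+\log\kappa)+\log(1/\delta)\}$ updates the rescaled iterates satisfy $\|\log(\widehat\Sigma_j^{1/2}\Omega_j\widehat\Sigma_j^{1/2})\|_F\le\delta$ for all $j$.

The next theorem is our main result.

**Theorem 3.3.** Assume Condition 3.1, and let $Y$ have $N'$ independent $\mathrm N(0,\Sigma_k^*)$ columns. Then $N'\ge(1-C\epsilon^2)N$, and for all positive definite $\Sigma_1^*,\dots,\Sigma_K^*$,
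$$\mathrm{TV}\Big(\frac{\check Y}{\|\check Y\|_F},\frac{Y}{\|Y\|_F}\Big)\le C\sqrt\epsilon .$$

For example, one $d\times d\times d$ tensor yields $d^2-O(d)$ vectors where the oracle has $d^2$. For $d\times d$ matrices, the distance vanishes as soon as $n\to\infty$, however slowly.

The order $\bar m^2/p$ of the number of lost observations cannot be improved in general.

**Theorem 3.4.** Let $q=\max_{j\ne k}m_j\ge p$. Suppose $\epsilon\to0$, $pq^2/M\to\infty$ and $r_0=o(q^2/p)$. For every randomized procedure returning $N-r_0$ vectors, the supremum over the factors of the corresponding total variation distance tends to one.

### 3.2 Estimation Error in Frobenius Norm

Write $s=s_k$, and read $s\log(\cdot/s)$ as zero when $s=0$.

**Theorem 3.5.** If $\epsilon\to0$ and $p\to\infty$, then for arbitrary positive definite factors,
$$\mathcal L(\widehat\Omega_k,\Omega_k^*)\le\frac{2+o_P(1)}{N}\Big\{p+s\log\frac{p^2\log^3(ep)}{s}\Big\}.$$
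If $\epsilon\to0$ and $p$ is bounded, the loss is $O_P(1/N)$.

Put $\mathcal R=2\{p+s\log(p^2/s)\}/N$. The bound is $(1+o_P(1))\mathcal R$ whenever $\log\log p=o\{\log(p^2/s)\}$. It is then exact.

**Theorem 3.6.** Suppose $p\to\infty$, $p/N\to0$ and $s=o(p^2)$, and fix $\gamma>0$. Even with the other factors known, no estimator satisfies $\mathbb P\{\mathcal L\le(1-\gamma)\mathcal R\}\to1$ uniformly over $\Omega_k^*$ with spectrum in $[1/2,2]$ and at most $s$ nonzero off-diagonal entries.

**Remark 3.7.** If both matrices have unit Frobenius norm, as in [1], then $\|\widehat\Omega_k-\Omega_k^*\|_F^2\le4\max_a[\Omega_k^*]_{aa}^2\,\mathcal L\le4\mathcal L$. Thus Theorem 3.5 gives (1.1) without eigenvalue or initialization conditions. It also removes the logarithm from the diagonal term.

### 3.3 Max Norm, Spectral Norm and Inference

Let $d_k$ be the largest number of nonzero entries in a row of $\Omega_k^*$, and let $D=\operatorname{diag}(\Omega_k^*)$.

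**Corollary 3.8.** Suppose $\epsilon\to0$ and $p\to\infty$. Let $\bar\Omega$ keep the diagonal of $\widetilde\Omega$ and the entries with $t_{ab}^2>6\log p$. With probability tending to one, $\operatorname{supp}\bar\Omega\subseteq\operatorname{supp}\Omega_k^*$. After rescaling $\bar\Omega$, the matrix $D^{-1/2}(\bar\Omega-\Omega_k^*)D^{-1/2}$ is $O_P(\sqrt{\log p/N})$ in max norm and $O_P(d_k\sqrt{\log p/N})$ in spectral norm.

In [1], these rates also require irrepresentability and comparable mode dimensions. For inference, Theorem 3.3 shows that any scale-invariant procedure retains its i.i.d. level, coverage or false discovery rate up to $C\sqrt\epsilon$.

## 4 Discussion

Some restriction on the dimensions is necessary. For $K=2$ and $m_2^2\gg nm$, the oracle rate is unattainable when $\Sigma_2^*$ is unrestricted [8]. We do not treat a very large nuisance mode with additional structure.

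Theorem 3.3 concerns one mode at a time and assumes that Steps 1 and 3 are solved exactly. Joint recovery of independent samples for all modes, and the best dependence on $K$, remain open.

# Supplementary Material

Section S.1 proves the theorems from the key lemmas of Section S.2. Section S.3 lists standard facts.

When Step 3 is used, put
$$\lambda=\sqrt{r/N'},\qquad\sigma=\lambda\sqrt{p/N},\qquad\zeta=p/(N\sigma).$$
Then $\sqrt{C_0}\,\epsilon\le\lambda\le2\sqrt{C_0}\,\epsilon$ and $\zeta\le C_0^{-1/2}$. Moreover,
$$N'\sigma=r\zeta,\qquad T_*(g/\sigma)=1+\frac{\sigma g}{1+\zeta g}.\tag{S.1}$$
For a large absolute constant $R$, define
$$d(\alpha,\alpha')=p\sum_{i\ge1}R^{-i}\Big|\int\Big(\frac{t-1}{\sigma}\Big)^i d(\alpha-\alpha')(t)\Big|.$$
We choose the absolute constants first, then $C_0$ large, and finally $c_0$ small.

For fixed $\Gamma\succ0$, let $Q_\Gamma$ be the law of $O\Gamma^{1/2}S\Gamma^{1/2}O^\top$, with $O$ Haar and independent of $S$. It is also the law of $S^{1/2}O\Gamma O^\top S^{1/2}$, since both matrices are invariant and have the same eigenvalue law.

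## S.1 Proof of Main Theorems

**Proof of Proposition 3.2:** We follow the descent argument of [8]. By equivariance assume $\Sigma_j^*=I$, and work on the event of Lemma S.1.

Write the rescaled iterate as $\widehat\Sigma_j^{-1/2}e^{A_j}\widehat\Sigma_j^{-1/2}$ with $A_j$ traceless. Put $a^2=\sum_j\|A_j\|_\tau^2$ and $g^2=\sum_j\|\mu_j\|_\tau^2$. Let $h(u)$ be the value of $f_x-\min f_x$ when each $A_j$ is replaced by $uA_j$.

The function $h$ is the log-Laplace transform of a variable bounded by $\sqrt{K\bar m}\,a$. Lemma S.1(a) therefore gives $h''(u)\ge ca^2e^{-2u\sqrt{K\bar m}a}$. Since $h(0)=h'(0)=0$,
$$ca\min(a,\bar m^{-1/2})\le h(1)\le h'(1)\le ga .$$
Hence $g^2\ge c\min\{h(1),1/\bar m\}$. One update lowers $f_x$ by
$$-\tau\{\log(I+\mu_j)\}\ge c\min(g^2,1/\bar m)\ge c\min\{h(1),1/\bar m\}.$$
The initial gap is at most $C+\log\kappa$. After the stated number of updates it is at most $c\delta^2/\bar m$, which gives $\|A_j\|_F\le\delta$. ∎

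**Proof of Theorem 3.3:** We factor the MLE exactly into oracle noise and independent extra noise, and then compare spectral moments.

*Factorization.* By equivariance, $V$ is a function of $S^{-1/2}Z_{(k)}$. It is thus independent of $S$, and it is invariant. For regular data, $\widehat\Sigma_k\propto FF^\top$ with $F=\Sigma_k^{*1/2}S^{1/2}V^{1/2}$. Absorb the orthogonal polar factor of $F$ into $O$, which remains Haar and independent of the data. Then
$$\check Y\check Y^\top\propto\Sigma_k^{*1/2}S^{1/2}\widetilde VS^{1/2}\Sigma_k^{*1/2},\qquad\widetilde V=V^{1/2}O\Lambda O^\top V^{1/2}.$$
The matrix $\widetilde V$ is invariant and independent of $S$, so $S^{1/2}\widetilde VS^{1/2}$ has law $\mathbb EQ_{\widetilde V}$.

Let $S_1$ be the second moment matrix of the first $N'$ columns of $Z_{(k)}$, and put $\beta=S^{-1/2}S_1S^{-1/2}$. For the same reasons, $S_1$ has law $\mathbb EQ_\beta$. Both $\check Y$ and $Y$ are invariant under right rotations, so their Gram matrices determine their laws. Apart from the failure probability of the algorithm, it suffices to bound $\mathbb E\,\mathrm{TV}(Q_{\widetilde V},Q_\beta)$.

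*The case $p\le\epsilon^{-1/2}$.* Here $\beta=I$ and $\widetilde V=V$. Lemma S.1(c) with $t=\epsilon^{-1/2}$ gives $\sqrt N\|V-I\|_F\le C\sqrt\epsilon$ outside an event of probability $C\epsilon$. By Pinsker's inequality, $\mathrm{TV}(Q_V,Q_I)\le C\sqrt N\|V-I\|_F$, as required.

*The case $p>\epsilon^{-1/2}$.* By Lemma S.1(c) with $t=p$, outside probability $C/M+Ce^{-p}$, both $Z$ and $Z^\circ$ lie in the good event and
$$\|V-I\|_2,\ \|V^\circ-I\|_2\le C\epsilon\sqrt{p/N}\le CC_0^{-1/2}\sigma .$$
Condition on these two independent events. Lemma S.4 provides $\nu$, supported in $[1-3\sigma,1+3\sigma]$. In particular $\|\widetilde V-I\|_2\le5\sigma$. The measure $\alpha_*=V^\circ\boxtimes\nu$ has transform $T_*$.

Write $V=I+\sigma B$, $V^\circ=I+\sigma B^\circ$ and $O\Lambda O^\top=I+\sigma X$. Then
$$\tau\{((\widetilde V-I)/\sigma)^i\}=\tau\{(X+B+\sigma BX)^i\}$$
is a sum of $3^i$ words of length at most $2i$, with coefficients at most one. For a word of length $\ell$, each of the following replacements costs at most $C^\ell/p$ in expected absolute value, with $C$ absolute.

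1. Replace its normalized trace by its mean over $O$. This uses Lemma S.6, since that trace is $C^\ell/\sqrt p$-Lipschitz in $O$.
2. Replace this mean by the value for free variables, using Lemma S.2(b). That value is a $C^\ell$-Lipschitz function of the first $\ell$ moments of each variable.
3. Replace the spectral measure of $\Lambda$ by $\nu$. Their distribution functions differ by at most $1/p$.
4. Replace $B$ by $B^\circ$. By Lemmas S.1(b) and S.6, the i.i.d. variables $\tau(B^j)$ and $\tau(B^{\circ j})$ have standard deviation at most $Cj\epsilon/(\sigma\sqrt M)=Cj\epsilon/(\lambda p)$. This is at most $j/p$ for large $C_0$.

After these replacements the sum is the corresponding moment of $\alpha_*$. For large $R$, therefore, $\mathbb E\,d(\widetilde V,\alpha_*)\le C$. Lemma S.5 gives the same bound for $\beta$, outside probability $Ce^{-p}$. Lemma S.3 now bounds the total distance by $C(\lambda+e^{-c\sqrt p}+1/M)\le C\epsilon$. ∎

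**Proof of Theorem 3.4:** We exhibit a Bayesian decision problem that separates the oracle sample from anything computed from the data.

Set the remaining factors to the identity. The data are then $n'=M/(pq)$ matrices $X_i\in\mathbb R^{p\times q}$ with row precision $\Omega$ and column precision $\Psi$. Put $L=M/q$, and take independent priors $N\Omega\sim W_p(N,I)$ and $L\Psi\sim W_q(L,I)$. Define
$$A=\tfrac12\Big(I+\frac1N\sum_iX_i\Psi X_i^\top\Big),\qquad A_2=\tfrac12\Big(I+\frac1L\sum_iX_i^\top\Omega X_i\Big).$$
By conjugacy, $\Omega_0=A^{1/2}\Omega A^{1/2}$ has law $W_p(2N,I)/(2N)$ and is independent of $(X,\Psi)$. Given $(X,\Omega)$, the matrix $\Psi$ has the log-concave law $W_q(2L,A_2^{-1})/(2L)$. Each of $\Omega,\Psi,A,A_2$ is $I+o_P(1)$ in spectral norm. Put $\delta=p^2q^2/M^2$. The assumptions give $p\to\infty$ and $p/M=o(\delta)$.

Consider the loss $\ell(B)=\log\tau(\Omega B)-p^{-1}\log\det(\Omega B)$. The value $\ell(A)$ is a function of $\Omega_0$. On $\|\Omega_0-I\|_2\le C\sqrt{p/N}$ it is $Cp/M$-Lipschitz in the underlying Gaussian entries. Hence $\ell(A)=\ell_0+O_P(p/M)$ for a deterministic $\ell_0$.

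Let $B$ have spectrum in $[1/2,2]$ and depend only on $(X,\Psi)$ and independent randomness. Put $e(B)=\min_c\|A-cB\|_\tau$, and let $\Gamma\propto A^{-1/2}BA^{-1/2}$ with $\tau(\Gamma)=1$. Then
$$\ell(B)-\ell(A)=-\tau(\log\Gamma)+\log\frac{\tau(\Omega_0\Gamma)}{\tau(\Omega_0)}.\tag{S.2}$$
With probability tending to one, the first term lies between $ce(B)^2$ and $Ce(B)^2$. By independence, the second is $O_P(e(B)/\sqrt M)$.

To a sample with second moment matrix $W$, assign $B=\{I+W/\tau(W)\}/2$. Use $B=I$ instead if this has spectrum outside $[1/2,2]$.

*The oracle sample.* For the first $N-r_0$ oracle vectors, Wishart moments give
$$\|(I+W)/2-A\|_\tau^2=O_P(pr_0/N^2),\quad\|W-I\|_\tau^2=O_P(p/N),\quad\tau(W)-1=O_P(p/N+M^{-1/2}).$$
Also $e(B)\le\|(I+W)/2-A\|_\tau+|\tau(W)-1|\,\|W-I\|_\tau$ with probability tending to one. Thus $e(B)^2=o_P(\delta)$, and $\ell(B)=\ell_0+o_P(\delta)$.

*A sample computed from $X$.* Condition on $X$, $\Omega$ and the randomization. Then $B$ is fixed and $A$ is affine in $\Psi$. Let $\mathcal V$ be the conditional covariance of $A$ in the norm $\|\cdot\|_\tau$, and let $x_{ia}^\top$ be row $a$ of $X_i$. By Lemma S.7(c), with probability tending to one,
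$$\operatorname{tr}\mathcal V\ge\frac{c}{pLN^2}\sum_{a,b}\Big\|\sum_i(x_{ia}x_{ib}^\top+x_{ib}x_{ia}^\top)\Big\|_F^2,\qquad\|\mathcal V\|_2\le\frac CM.$$
The second bound uses $\|\sum_iX_i^\top UX_i\|_F\le C\sqrt{LN}\|U\|_F$, which follows from the spectral norms of the two unfoldings.

Given $(\Omega,\Psi)$, the double sum is a quartic Gaussian polynomial. Its mean is at least $cn'p^2q^2$, since each matrix entry has variance at least $cn'$. Lemma S.8(a) yields $\delta=O_P(\operatorname{tr}\mathcal V)$.

Next, $e(B)^2$ is a quadratic polynomial in $\Psi$ with conditional mean at least $\operatorname{tr}\mathcal V-\|\mathcal V\|_2$. A second use of Lemma S.8(a) gives $\delta=O_P(e(B)^2)$. By (S.2), $\mathbb P\{\ell(B)\le\ell_0+t\}\to0$ for every $t=o(\delta)$.

For some such $t$, this probability tends to one under the oracle sample. The event depends only on $\Omega$ and the sample up to scale. Hence the prior average of the total variation distance tends to one. ∎

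**Proof of Theorem 3.5 and Corollary 3.8:** By Theorem 3.3 and scale invariance, we may replace $\check Y$ by $Y$. By diagonal equivariance, assume that $\Omega=\Omega_k^*$ has unit diagonal. Put $\xi=\sqrt{N_0}(\widetilde\Omega-\Omega)$.

Apply Lemma S.7(b) to $2\times2$ blocks and to the vectors $e_a$ and $e_a\pm e_b$. Uniformly in $a,b$,
$$\mathbb E\xi_{ab}^8\le C,\qquad\mathbb E\xi_{aa}^2\to2,\qquad\max_{a,b}|\xi_{ab}|=O_P(\sqrt{\log p}).$$
Call a pair *null* if $\Omega_{ab}=0$. For null pairs, the central limit theorem gives $\operatorname{Cov}(\xi_{aa}^2,\xi_{bb}^2)\to0$ uniformly. Also $t_{ab}/\sqrt{N_0}$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{N_0+3}$, so $\mathbb P(|t_{ab}|>u)\le2e^{-u^2/2}$.

If $p\to\infty$, all null pairs thus have $t_{ab}^2\le6\log p$ with probability tending to one. This gives the support and max norm claims of Corollary 3.8, and row sums give the spectral bound. If $p$ is bounded, so are the thresholds, and the loss is $O_P(1/N)$. Assume now $p\to\infty$, and put $\ell_s=\log\{p^2\log^3(ep)/s\}\to\infty$.

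*Diagonal.* The variance of $\sum_a\xi_{aa}^2$ is $o(p^2)+O(p+s)$. This sum is therefore $2p+o_P(p)+O_P(\sqrt s)$.

*Retained null pairs.* Let $F$ be the sum of $t_{ab}^2$ over these pairs. The tail bound gives
$$\mathbb E\sum_{\rm null}t_{ab}^2e^{t_{ab}^2/2}1\{t_{ab}^2\le6\log p\}\le Cp^2\log^2p .$$
Retained pairs have $|t_{ab}|\ge h_{\hat\imath}\ge1$. Hence $F\le o_P(1)\hat\imath\le o_P(1)(s/2+F)$, and $F=o_P(1)s$.

*Edges.* The sum of $\xi_{ab}^2$ over all edges is $O_P(s)$. A discarded edge of rank $i$ has $t_{ab}^2<h_i^2$. The sum of $t_{ab}^2$ over discarded edges is therefore at most $\sum_{i\le s/2}h_i^2\le(1+o(1))s\ell_s$. Since $\max_a|\widetilde\Omega_{aa}-1|=o_P(1)$, the triangle inequality bounds their sum of $N_0\Omega_{ab}^2$ by $(1+o_P(1))s\ell_s$.

Each pair occurs twice in the loss, and $N_0/N\to1$. Adding the three parts proves the theorem. ∎

**Proof of Theorem 3.6:** We combine a smooth diagonal prior with the usual sparse normal means prior. The data are $N$ vectors from $\mathrm N(0,\Omega^{-1})$. Fix a small $\eta>0$. Take $\Omega=I+\Delta/\sqrt N$, where $\Delta$ is symmetric with independent entries:

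- $\Delta_{aa}$ has density $\eta\cos^2(\pi\eta x/2)$ on $[-1/\eta,1/\eta]$.
- For $a<b$, $\Delta_{ab}$ equals $\pm u$ with probability $\pi_0/2$ each and is otherwise zero. Here $\pi_0=(1-\eta)s/p^2$ and $u^2=2(1-\eta)\log(1/\pi_0)$.

Passing to a subsequence, either $s\to\infty$ or $s$ is bounded. In the latter case take $\Delta$ diagonal. The entries are uniformly sub-Gaussian, so $\|\Delta\|_2=O_P(\sqrt p)$. With probability tending to one, $\Omega$ lies in the stated class and $\|\Omega-I\|_2=o(1)$. When $\Omega$ is not positive definite, let the data be standard normal.

We bound the Bayes risk of each entry after revealing all the others. For $\Delta_{aa}$, the Fisher information is $\frac12+o(1)$. Lemma S.8(b) gives risk at least $(\frac12+\pi^2\eta^2)^{-1}-o(1)$.

When $\Delta_{ab}\ne0$, the log-likelihood ratio of either nonzero value against zero has mean at most $(1+o(1))u^2/2$ and variance $O(u^2)$. The posterior odds of a nonzero value are then at most $\pi_0e^{(1+o_P(1))u^2/2}=o_P(1)$. So this entry has risk at least $(1-o(1))\pi_0u^2$. Summing, every estimator satisfies
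$$\mathbb E\|\widehat\Delta-\Delta\|_F^2\ge(1-C\eta-o(1))N\mathcal R.\tag{S.3}$$

Suppose $\widehat\Omega$ contradicts the theorem, and rescale it to Frobenius norm $\sqrt p$. We have $\mathcal R=o(p)$ and $\|\Omega\|_F-\sqrt p=O_P(N^{-1/2}+\mathcal R/\sqrt p)=o_P(\sqrt{\mathcal R})$. The angle between $\widehat\Omega$ and $\Omega$ tends to zero, so $\|\widehat\Omega-\Omega\|_F^2\le(1-\gamma+o_P(1))\mathcal R$.

The ratio $\|\Delta\|_F^2/(N\mathcal R)$ is uniformly integrable, and it is below some constant $C_\eta$ with probability tending to one. Project $\sqrt N(\widehat\Omega-I)$ onto the ball of squared radius $C_\eta N\mathcal R$. The result has risk at most $(1-\gamma+o(1))N\mathcal R$, which contradicts (S.3) for small $\eta$. ∎

## S.2 Proof of Key Lemmas

Part (a) of the first lemma is essentially due to He and Cheng [9], and we follow their localization strategy. Part (b) gains the factor $\epsilon$ that the reduction needs.

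**Lemma S.1.** Under Condition 3.1, $z=Z/\|Z\|$ lies with probability at least $1-C/M$ in a set $\mathcal G$ with the following properties.

(a) Each $z\in\mathcal G$ is regular, and $\|\widehat\Sigma_j-I\|_2\le C\epsilon$ after rescaling. For traceless symmetric $A_j$, the second derivative of $f_z$ along $\widehat\Sigma_j^{-1/2}e^{uA_j}\widehat\Sigma_j^{-1/2}$ at $u=0$ is at least $c\sum_j\|A_j\|_\tau^2$.

(b) $\|V(z)-V(z')\|_\tau\le C\epsilon\|z-z'\|$ on $\mathcal G$.

(c) $\mathbb P\{\|V-I\|_2>C\epsilon\sqrt{(p+t)/N}\mid\mathcal G\}\le Ce^{-t}$ for $t\ge0$.

**Proof:** *A good event.* Let $\mathcal G_0$ be the set on which
$$\|\mu_j(z)\|_2\le C\epsilon,\qquad|z^\top A^{(i)}B^{(j)}z|\le C\epsilon\|A\|_\tau\|B\|_\tau$$
for all $i\ne j$, symmetric $A$, and traceless symmetric $B$. The first bound holds with the required probability by Lemma S.7(a). For the second we use Pisier's moment argument, as presented in [8].

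Slice $Z$ into $L=M/(m_im_j)$ matrices $G_l$ of size $m_i\times m_j$. The form $Z^\top A^{(i)}B^{(j)}Z$ has mean zero, so its modulus is at most
$$\|A\|_F\|B\|_F\Big\|\sum_l(G_l\otimes G_l-\mathbb E\,G_l\otimes G_l)\Big\|_2 .$$
Introduce independent copies $G_l'$ and rotate $(G_l,G_l')$ to $(G_l\pm G_l')/\sqrt2$. By Jensen's inequality, the moments of the last norm are at most those of $2\|H\|_2$, where $H=\sum_lG_l\otimes G_l'$.

Put $a_\ell=\mathbb E\operatorname{tr}(G_1G_1^\top)^\ell$. By Wick's formula, the numbers $\mathbb E\operatorname{tr}(G_{l_1}G_{l_2}^\top\cdots G_{l_{2\ell}}^\top)$ lie in $[0,a_\ell]$ and sum to $L^\ell a_\ell$. Their squares sum to $\mathbb E\operatorname{tr}(HH^\top)^\ell$, which is thus at most $L^\ell a_\ell^2$. For $\ell=\lceil\bar m\rceil$ we have $a_\ell\le(C\bar m)^\ell$. Markov's inequality bounds the norm by $C\bar m\sqrt L$ outside probability $1/M$. Since $\|Z\|^2\ge M/2$ outside probability $C/M$, we get $\mathbb P(\mathcal G_0^c)\le C/M$.

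*Localization.* Write $\Omega_j=I+E_j$ with $E_j$ traceless and $\|E_j\|_2\le\eta\le1/2$. On $\mathcal G_0$ we have $\|A^{(i)}z\|\le2\|A\|_\tau$. Let $\Theta$ be a product of operators $(I+E_l)^{(l)}$ on modes not otherwise appearing. Splitting $\Theta=I+(\Theta-I)$ gives
$$|z^\top B^{(j)}\Theta z|\le C(\epsilon+\eta)\|B\|_\tau,\qquad|z^\top A^{(i)}B^{(j)}\Theta z|\le C(\epsilon+\eta)\|A\|_\tau\|B\|_\tau.\tag{S.4}$$

For a small constant $\eta$, the log-determinant terms therefore dominate the Hessian. Thus $f_z$ is $\frac12$-strongly convex in $E$ on this convex set, in the norm $(\sum_j\|E_j\|_\tau^2)^{1/2}$. Its gradient is $C$-Lipschitz in $z\in\mathcal G_0$, by the identity $z^\top Jz-z'^\top Jz'=(z-z')^\top J(z+z')$ for symmetric $J$. The constrained minimizer $\widehat E(z)$ is consequently $C$-Lipschitz.

The set $\mathcal G_0$ is invariant under orthogonal maps of each mode. Since $\widehat E_j$ is equivariant and traceless, its conditional mean is zero. For a unit vector $v$, the function $v^\top\widehat E_jv$ is $C\sqrt{m_j}$-Lipschitz. Lemma S.6 and a net of size $9^{m_j}$ give
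$$\mathbb P\{\|\widehat E_j\|_2>C\sqrt{m_j(m_j+t)/M}\mid\mathcal G_0\}\le Ce^{-t}.\tag{S.5}$$

Take $t=\bar m$, and let $\mathcal G\subseteq\mathcal G_0$ be the invariant set where all $\|\widehat E_j\|_2\le C\epsilon$. There $\widehat E$ is an interior strict local minimizer. The function $f_z$ is convex along every curve in (a), being a log-Laplace transform, so this minimizer is global and unique up to scale. In the coordinates $E$, the tangent of such a curve has norm comparable to that of $(A_j)$. This proves (a).

*The extra noise.* Put $S_z=I+\mu_k(z)$. Stationarity in mode $k$ gives $\widehat\Sigma_k\propto S_z+P$, where the symmetric matrix $P$ is defined by
$$\tau(AP)=z^\top A^{(k)}\Big\{\prod_{j\ne k}(I+\widehat E_j)^{(j)}-I\Big\}z .$$
The operator in braces has norm at most $C\epsilon$, so $\|P\|_2\le C\epsilon$. Change $z$ first, and then one $\widehat E_j$ at a time, using (S.4) with $\eta=C\epsilon$. This shows that $P$ is $C\epsilon$-Lipschitz in $\|\cdot\|_\tau$.

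The matrix $S_z^{-1/2}$ is bounded and $C$-Lipschitz, and $V\propto I+S_z^{-1/2}PS_z^{-1/2}$. This proves (b). The argument for (S.5), applied to $V-I$, proves (c). ∎

For the next lemma, put $\theta=1/20$, $w_\ell=\theta^{\ell+1}/\ell^2$, $\rho=\theta^2/8$ and $\mathbf m(A)=(\tau(A^i)/w_i)_{i\ge1}$. Note that $\rho^\ell\le w_\ell/2$.

**Lemma S.2.** Let $p$ be large, let $A,B$ be symmetric $p\times p$ matrices, and let $X=OAO^\top$ with $O$ Haar.

(a) There is a polynomial $\mathcal P$, depending only on $p$, whose absolute coefficients sum to at most one, such that for $\|A\|_2,\|B\|_2\le\rho$,
$$\log\mathbb Ee^{p\operatorname{tr}(XB)}=p^2\mathcal P(\mathbf m(A),\mathbf m(B))+O(e^{-c\sqrt p}).$$

(b) If $\|A\|_2,\|B\|_2\le3$, the expected normalized trace of a word of length $\ell$ in $X,B$ is within $C^\ell/p$ of its value for free variables with the same spectral laws.

**Proof:** We show that the Schwinger–Dyson equations define a contraction.

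A *monomial* is a formal product $g=\prod_i\tau(W_i)$ of traces of nonempty cyclic words in $X,B$. Its weight is $\prod_iw_{|W_i|}$ and its degree is $\sum_i|W_i|$. Give linear combinations the weighted $\ell_1$ norm. This norm bounds their values when $\|A\|_2,\|B\|_2\le\rho$. A *cut* is a position between two unlike adjacent letters.

Let $J$ range over $e_ae_b^\top-e_be_a^\top$, $a<b$. Then
$$\sum_JJUJ=U^\top-\operatorname{tr}(U)I,\qquad\sum_J\operatorname{tr}(JU)J=U^\top-U.$$
Replacing $O$ by $e^{uJ}O$ inserts $e^{\pm uJ}$ at each cut. Let $\partial_J$ denote differentiation in $u$ at zero. For $t\in[0,1]$, let $\mathbb E_t$ be expectation under the density proportional to $e^\Phi$, with $\Phi=tp\operatorname{tr}(XB)$. Haar invariance gives
$$\mathbb E_t\sum_J(\partial_J^2g+\partial_Jg\,\partial_J\Phi)=0 .$$

Suppose $g$ has $h>0$ cuts and degree $D$. Differentiating twice at the same cut contributes $-(p-1)hg$ in total. The other terms attached to a fixed cut are as follows, up to sign.

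- A second cut in the same word replaces $\tau(UU')$ by $\tau(U^\top U')-p\tau(U)\tau(U')$. Relative to $g$, these terms have total norm at most $D+7\theta p$, since $\sum_{i<\ell}w_iw_{\ell-i}\le7\theta w_\ell$.
- A second cut in another word replaces $\tau(U)\tau(U')$ by $p^{-1}\tau\{(U^\top-U)U'\}$. The total relative norm is at most $2D^3/(\theta p)$.
- The derivative of $\Phi$ replaces $\tau(U)$ by $2tp\,\tau\{(XB-BX)U\}$. The relative norm is at most $4\theta^2p$.

Let $\mathcal Dg$ be the sum of all these terms divided by $(p-1)h$, so that $\mathbb E_tg=\mathbb E_t\mathcal Dg$. Set $\mathcal Dg=0$ for monomials without cuts, and let $\Pi$ project onto their span. Since $7\theta+4\theta^2=0.36$, the operator $\mathcal D$ has norm at most $1/2$ on degrees up to $\sqrt p$. It raises the degree by at most two. With $L=\lfloor\sqrt p/2\rfloor$ and $g=\tau(XB)$,
$$\mathbb E_tg=\sum_{j<L}\Pi\mathcal D^jg+O(2^{-L}).$$
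The sum is a polynomial in $\mathbf m(A),\mathbf m(B)$ whose absolute coefficients total at most $2w_2\le1$. Multiplying by $p^2$ and integrating over $t$ proves (a).

For (b), rescale both matrices to norm at most $\rho$, at a cost $C^\ell$. The claim is trivial if $\ell>\sqrt p$. Otherwise take $t=0$. Now $\mathcal D$ preserves degree, and $\mathbb E_0g=\Pi(1-\mathcal D)^{-1}g$. By the list above, $\mathcal D$ is within $C\ell^3/p$ of its limit $\mathcal D_\infty$ as $p\to\infty$.

Apply the same formula to $A\otimes I_d$ and $B\otimes I_d$, and let $d\to\infty$. Lemma S.8(c) identifies $\Pi(1-\mathcal D_\infty)^{-1}g$ as the free value, which proves (b). This polynomial has norm at most $2w_\ell$, so the free value is also $C^\ell$-Lipschitz in the moments. ∎

**Lemma S.3.** Fix $b\ge1$ and $R\ge2b$. If $\lambda$ is small enough and $\|\Gamma-I\|_2,\|\Gamma'-I\|_2\le b\sigma$, then
$$\mathrm{TV}(Q_\Gamma,Q_{\Gamma'})\le C\lambda\,d(\Gamma,\Gamma')+Ce^{-c\sqrt p},$$
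with constants depending only on $b$ and $R$.

**Proof:** We show that the log-likelihood ratio is nearly constant. Both laws give mass at least $1-2e^{-p}$ to $\mathcal W=\{W:\|W-I\|_2\le C_1\sqrt{p/N}\}$. The density of $Q_\Gamma$ relative to $Q_I$ at $W$ is proportional to $\mathbb Ee^{p\operatorname{tr}(OAO^\top B)}$, where
$$A=\frac{C_1}{2\rho}\sqrt{N/p}\,(I-\Gamma^{-1}),\qquad B=\frac{\rho}{C_1}\sqrt{N/p}\,(W-I).$$
Define $A'$ likewise from $\Gamma'$. On $\mathcal W$, Lemma S.2(a) shows that $\log(dQ_{\Gamma'}/dQ_\Gamma)$ equals a constant plus $F(W)+O(e^{-c\sqrt p})$, where
$$F(W)=p^2\{\mathcal P(\mathbf m(A'),\mathbf m(B))-\mathcal P(\mathbf m(A),\mathbf m(B))\}.$$

Put $\delta=p\|\mathbf m(A)-\mathbf m(A')\|_\infty$. The matrix $A$ is the image of $(\Gamma-I)/\sigma$ under $x\mapsto C_1\lambda x/\{2\rho(1+\sigma x)\}$. Cauchy's estimates on $|x|\le R$ give
$$\delta\le\sup_i\frac{(C\lambda)^i}{w_i}\,d(\Gamma,\Gamma')\le C\lambda\,d(\Gamma,\Gamma').$$

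All arguments of $\mathcal P$ lie in $[-\frac12,\frac12]$, where every monomial is 1-Lipschitz in the sup norm. Split each monomial into its two groups of variables. Since $\mathbf m(B)$ is $C$-Lipschitz in $\|\cdot\|_\tau$, the function $F$ is $C\delta\sqrt N$-Lipschitz in Frobenius norm.

The function $F$ depends only on the spectrum. Under $Q_\Gamma$ we may thus evaluate it at $W=\Gamma^{1/2}S\Gamma^{1/2}$, which is $C/\sqrt N$-Lipschitz in $Z$ on $\{W\in\mathcal W\}$. By Lemma S.6, the centered $F$ is conditionally sub-Gaussian with parameter $C\delta$. For $\delta\le1$, the two laws conditioned on $\mathcal W$ are therefore within $C(\delta+e^{-c\sqrt p})$. For $\delta>1$ there is nothing to prove. ∎

**Lemma S.4.** There is an absolute $\eta>0$ with the following property. Suppose $\sigma,\zeta\le\eta$, and $\alpha$ has mean one and support in $[1-\eta\sigma,1+\eta\sigma]$. Then some probability measure $\nu$ on $[1-3\sigma,1+3\sigma]$ has $T_\nu=T_*/T_\alpha$.

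**Proof:** We adapt the perturbation argument of [13]. Put $v=\eta\sigma$. Let $\mathcal C$ be the $R$-transform of the probability measure $t\,d\alpha(t)$ shifted by $-1$. By Lemma S.8(c), $|\mathcal C|\le32v$ on $|w|\le1/(32v)$.

The inverse of $\psi_\alpha$ is $1+1/w+\mathcal C(w)$, so $T_\alpha(w)=1+w\mathcal C(w)/(1+w)$. Since $\psi_\alpha(0)=-1$, we have $\mathcal C(-1)=0$. Thus $T_\alpha$ is analytic on this disc, and the maximum principle gives $|T_\alpha-1|\le64v$.

By (S.1), on $|g|\le4$ we have $(T_*/T_\alpha)(g/\sigma)=1+\sigma u(g)$, with $u(0)=0$ and $u(g)=g+O(\eta)$. Therefore
$$\mathcal K(g):=\frac{(1+\sigma/g)(1+\sigma u(g))-1}{\sigma}=\frac1g+g+e(g),$$
where $e$ is analytic, real on the real axis, and $O(\eta)$. On $|g|\le2$ we may assume $|e|,|e'|\le1/4$.

For $|y|\ge3$, Rouché's theorem shows that $g(\mathcal K(g)-y)$ has exactly one zero $g(y)$ in $|g|<2$. It is analytic in $y$ and real for real $y$, and $yg(y)\to1$ at infinity.

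On the boundary of the lower half of this disc, away from zero, $\operatorname{Im}\mathcal K\le0$. So for $\operatorname{Im}y>0$ no zero lies on that boundary. The number of zeros in the half disc is then constant, and large $y$ shows that it is one. Thus $g$ extends analytically, mapping the upper half plane to the lower. By Nevanlinna's representation, it is the Cauchy transform of a probability measure on $[-3,3]$.

Define $t\,d\nu(t)$ as the image of this measure under $y\mapsto1+\sigma y$. Then $\psi_\nu(1+\sigma y)=g(y)/\sigma$. Since $\mathcal K(-\sigma)=-1/\sigma$, the mass of $\nu$ is $-\psi_\nu(0)=1$. The definition of $\mathcal K$ gives $T_\nu=T_*/T_\alpha$. ∎

Taking $\alpha=\delta_1$ shows that $\alpha_*$ is supported in $[1-3\sigma,1+3\sigma]$.

**Lemma S.5.** There is an absolute $b$ such that, for small $\sigma,\zeta$ and large $R$, the event $\mathcal E=\{\|\beta-I\|_2\le b\sigma\}$ has probability at least $1-4e^{-p}$, and $\mathbb E\{d(\beta,\alpha_*)\mid\mathcal E\}\le C$.

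**Proof:** Let $S_2$ be the second moment matrix of the last $r$ columns of $Z_{(k)}$. Then $\beta-I=(r/N')(I-S^{-1/2}S_2S^{-1/2})$, and Lemma S.7(a) gives the first claim.

By Lemma S.7(d), $H=(\beta-I)/\sigma$ has density proportional to
$$\det(I+\sigma H)^{(N'-p-1)/2}\det(I-\zeta H)^{(r-p-1)/2}.$$
Since $r\zeta^2=pN'/N$, this density is $cp$-strongly log-concave on $\mathcal E$.

Let $h_i$ be the eigenvalues of $H$, and put $\omega(h)=(1+\sigma h)(1-\zeta h)$. Take $y\in\mathbb C$ with $|y|=y_0$, a large absolute constant. Let $\phi$ be a smooth function supported in $[-2b,2b]$ that equals $1/(y-h)$ on $[-b,b]$. Put $f=\omega\phi$. Integration by parts in the eigenvalue density, with (S.1), gives
$$\mathbb E\Big[\sum_{i,j}\frac{f(h_i)-f(h_j)}{h_i-h_j}+\sum_if'(h_i)-\sum_i\{ph_i+(p+1)\omega'(h_i)\}\phi(h_i)\Big]=0,$$
where diagonal quotients mean derivatives.

On $\mathcal E$, the quotient equals $\omega(y)\phi(h_i)\phi(h_j)+\sigma\zeta$. Divide by $p^2$, discard $\mathcal E^c$, and put $G=\tau\{(y-H)^{-1}\}$. We obtain
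$$\mathbb E[\omega(y)G^2-\{y+\omega'(y)\}G+1-\sigma\zeta\mid\mathcal E]=O(1/p).$$
In terms of $g=(1+\sigma y)G-\sigma=\sigma\psi_\beta(1+\sigma y)$, this reads
$$\mathbb E[(1-\zeta y)g^2-(y-\sigma-\zeta)g+1\mid\mathcal E]=O(1/p).$$

By (S.1), $g_*=\sigma\psi_{\alpha_*}(1+\sigma y)$ is an exact root of this quadratic. Lemma S.6 gives $\operatorname{Var}(g\mid\mathcal E)\le C/p^2$. With $\bar g=\mathbb E(g\mid\mathcal E)$, subtraction yields
$$(\bar g-g_*)\{(1-\zeta y)(\bar g+g_*)-(y-\sigma-\zeta)\}=O(1/p).$$
Both $\bar g$ and $g_*$ are $O(1/y_0)$, so the second factor has modulus at least $y_0/2$. Hence $\mathbb E(|g-g_*|\mid\mathcal E)\le C/p$. By Cauchy's formula, the $i$-th moments in $d(\beta,\alpha_*)$ differ by at most $Cy_0^i/p$ in conditional mean. Take $R\ge2y_0$. ∎

## S.3 Auxiliary Lemmas

**Lemma S.6** ([17]). Let $x$ have a 1-strongly log-concave density on a convex set, or be uniform on $\sqrt M\,\mathbb S^{M-1}$ or on $\sqrt p\,SO(p)$. If $\mathbb P(\mathcal E)\ge1/2$ and $F$ is $L$-Lipschitz on $\mathcal E$, then
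$$\mathbb P\{|F-\mathbb E(F\mid\mathcal E)|>tL\mid\mathcal E\}\le Ce^{-ct^2}.$$

This conditional form follows by extending $F$ to an $L$-Lipschitz function on the whole space. The law of $OAO^\top$ is the same for $O(p)$ and $SO(p)$.

**Lemma S.7** ([18, 19]).

(a) If $W\sim W_d(\nu,I)$ and $d+t\le\nu$, then $\|W/\nu-I\|_2\le C\sqrt{(d+t)/\nu}$ with probability at least $1-2e^{-t}$. A symmetric $d\times d$ matrix with independent centered, uniformly sub-Gaussian entries has norm $O_P(\sqrt d)$.

(b) If $W\sim W_d(\nu,\Omega^{-1})$ with $\nu\ge d$, and $U$ is $d\times j$ of rank $j$, then $(U^\top W^{-1}U)^{-1}\sim W_j(\nu-d+j,(U^\top\Omega U)^{-1})$.

(c) If $W\sim W_d(\nu,\Sigma)$ and $U$ is symmetric, then $\operatorname{Var}\operatorname{tr}(UW)=2\nu\operatorname{tr}(U\Sigma U\Sigma)$.

(d) $S^{-1/2}Z_{(k)}$ is independent of $S$. For $N',r\ge p$, the matrix $P=(N'/N)\beta$ has density proportional to $\det(P)^{(N'-p-1)/2}\det(I-P)^{(r-p-1)/2}$ on $0\prec P\prec I$.

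**Lemma S.8.**

(a) ([20]) Under a log-concave law, a nonzero polynomial $P$ of degree $d$ satisfies $\mathbb P(|P|\le t\,\mathbb E|P|)\le Cd\,t^{1/d}$.

(b) ([21]) Consider a regular scalar model with a smooth prior vanishing at the ends of its support. The quadratic Bayes risk is at least the reciprocal of the sum of the average Fisher information and the prior's Fisher information.

(c) ([15, 16]) The free cumulants of a measure on $[-v,v]$ satisfy $|\kappa_i|\le(16v)^i$. Its Cauchy transform has inverse $1/w+\mathcal C(w)$, where $\mathcal C(w)=\sum_i\kappa_iw^{i-1}$ is the $R$-transform. If $A$ and $B$ are uniformly bounded symmetric matrices with convergent spectral laws, the expected mixed moments of $OAO^\top$ and $B$ converge to their free values.
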